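# A Ville-type inequality for conformal e-prediction with a fixed score

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of conformal e-values are not martingales in general. We consider exchangeable observations and the e-values obtained by dividing a fixed score by its running average. Their product ever reaches a level $c$ with probability at most $\mathrm eK/c$, where $K$ is the expectation of the supremum of the individual e-values. The same factor $\mathrm eK$ gives a non-asymptotic bound on the false alarms of the ordinary Shiryaev–Roberts procedure. Both results follow from an inequality whose constant is exactly optimal. For general conformal e-predictors, Ville's inequality cannot be restored by any constant factor, even if all e-values are close to 1.

## 1 Introduction

We study the validity of multiplying conformal e-values online. Vovk [13] introduced their running product, the conformal e-pseudomartingale. By reversing time he proved the asymptotic validity of analogues of the CUSUM and Shiryaev–Roberts procedures. He also pointed out two gaps: Ville's inequality [12] is not available for the product, and it is unclear whether the ordinary Shiryaev–Roberts procedure remains valid. The extended version [15] shows that Ville's inequality can indeed fail. Guarantees for continuous monitoring have therefore come from other constructions, such as betting on conformal p-values [2, 14] or using fresh calibration data for each factor [6].

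In this note we close both gaps, up to an explicit factor, for the standard conformal e-predictor, which divides a fixed nonnegative score by the average of all scores seen so far. If $E_1,E_2,\dots$ are the resulting e-values and the observations are exchangeable, then
$$
\mathbb P(\exists n: E_1\cdots E_n\ge c)\le \frac{\mathrm e}{c}\,\mathbb E\sup_n E_n .
$$
So, apart from the factor $\mathrm e$, monitoring the whole product costs only as much as one of its factors. If the e-values are at most $K$, the loss is at most $\mathrm eK$ for every threshold, horizon, calibration size, and distribution. No factor below $K$ is possible. As the range of the e-values shrinks to 1, the loss tends to 1. For unbounded e-values there is a version in which $K$ is checked on the data.

Section 2 contains the main theorem, which concerns a gambler who banks all capital above a cap. Sections 3 and 4 apply it to testing and to change detection. Section 5 discusses related methods and shows that our bounds cannot be obtained by dominating the product with a supermartingale. Appendix A gives the lower bounds and shows that the fixed score cannot be replaced by an arbitrary conformal e-predictor.

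Informally, the proof combines the time reversal of [13] with a second martingale structure, in which an extra observation is inserted at a random place in the past. This structure reflects a classical property of the ranking model of Luce and Plackett [7, 9]. The banking strategy is de Finetti's dividend barrier [5].

## 2 Banking procedure

Let $Z_1,Z_2,\dots$ be exchangeable random elements of a measurable space $\mathbf Z$. Statements about the first $N$ observations need only those $N$ to be exchangeable. Fix a measurable *score* $h:\mathbf Z\to[0,\infty)$, which may have been learned from independent data. Set $X_n:=h(Z_n)$ and
$$
E_n:=\frac{X_n}{(X_1+\dots+X_n)/n},\qquad 0/0:=1. \tag{1}
$$
These are conformal e-values in the sense of [13]. They are also known as soft-rank e-values [16]. If $B_n$ denotes the bag (multiset) of $X_1,\dots,X_n$, then $\mathbb E(E_n\mid B_n)=1$.

Fix an integer $m\ge0$; the first $m$ observations are used only for calibration. A gambler starts at time $m$ with capital $a\ge0$, adds $b\ge0$ before each round, and stakes everything. The capital is
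$$
R_m:=a,\qquad R_n:=(R_{n-1}+b)E_n,
$$
and the total investment by time $N$ is $I_N:=a+b(N-m)$. For $(a,b)=(1,0)$ the capital is the conformal e-pseudomartingale
$$
S_n:=E_{m+1}\cdots E_n,
$$
and for $(a,b)=(0,1)$ it is the Shiryaev–Roberts statistic.

The *banking procedure* with cap $u>0$ withdraws the excess over $u$ after each round. Its capital $C_n$ and withdrawals $D_n$ are
$$
C_m:=a,\qquad C_n:=\min\{u,(C_{n-1}+b)E_n\},\qquad D_n:=(C_{n-1}+b)E_n-C_n. \tag{2}
$$
For a bag $B$ of $n\ge m$ nonnegative numbers, let $W(B)$ be the average of $C_n$ over the $n!$ orderings of $B$. Put
$$
\Delta_n:=W(B_{n-1})+b-W(B_n),\qquad\text{so that}\qquad \sum_{n=m+1}^N\Delta_n=I_N-W(B_N)\le I_N. \tag{3}
$$

**Theorem 1.** *For exchangeable observations, the e-values (1), and every $n>m$,*
$$
\Delta_n\ge0\qquad\text{and}\qquad \mathbb E(D_n\mid B_n)=\mathbb E(E_n\Delta_n\mid B_n). \tag{4}
$$
*Consequently, for every $N>m$,*
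$$
\mathbb E\sum_{n=m+1}^N D_n\le I_N\;\mathbb E\max_{m<n\le N}E_n. \tag{5}
$$
*If $0\le\kappa\le E_n\le K$ almost surely for all $n>m$, then*
$$
\kappa\,(I_N-\mathbb EC_N)\le \mathbb E\sum_{n=m+1}^N D_n\le K\,(I_N-\mathbb EC_N). \tag{6}
$$

In a fair game the expected withdrawals would equal $I_N-\mathbb EC_N$. The factor $K$ in (6) is optimal for every $K>1$ (Proposition 6).

The substance of the theorem is the inequality $\Delta_n\ge0$. Let us see informally why it holds when $m=b=0$. The number $S_n/n!$ is the probability of obtaining the observed order when the scores are drawn from the bag, last to first, with probabilities proportional to their values. Deleting an item from such a random ranking leaves a ranking of the same kind. As a result, inserting a new score at a uniformly random place multiplies each tail product $E_{i+1}\cdots E_n$ by a factor with mean 1. The capped capital is a concave function of the tail products, so insertion cannot increase its mean.

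*Proof of Theorem 1.* By exchangeability,
$$
\mathbb E(C_n\mid B_n)=W(B_n),\qquad \mathbb E(C_{n-1}\mid B_{n-1},X_n)=W(B_{n-1}).
$$
Both $E_n$ and $B_n$ are functions of $(B_{n-1},X_n)$. Hence
$$
\mathbb E(D_n\mid B_n)=\mathbb E\bigl((W(B_{n-1})+b)E_n\mid B_n\bigr)-W(B_n)=\mathbb E(E_n\Delta_n\mid B_n).
$$
Once we know that $\Delta_n\ge0$, summing this identity and using (3) gives (5) and (6). So it remains to prove that
$$
W(B')\le W(B)+b \tag{7}
$$
whenever $B$ is a bag of size $n\ge m$ and $B'$ is obtained from it by adding a score $y$. We may assume that all scores are positive: add $\epsilon$ to each of them and let $\epsilon\downarrow0$, which agrees with the convention in (1).

*Unrolling the recursion.* For a sequence $x=(x_1,\dots,x_n)$ with partial sums $t_l$, define
$$
s_i(x):=\prod_{l=i+1}^n\frac{l\,x_l}{t_l},\qquad i=0,\dots,n.
$$
If $x$ is a uniformly random ordering of a bag, then $\mathbb Es_i(x)=1$. Indeed, given $x_{i+2},\dots,x_n$, the first factor has mean 1 and the others are determined, so $\mathbb Es_i(x)=\mathbb Es_{i+1}(x)$. Induction on (2) shows that the final capital for the scores $x$ is
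$$
\min_{m\le k\le n}\ell_k(x),\qquad \ell_k(x):=u_ks_k(x)+b\sum_{i=k}^{n-1}s_i(x), \tag{8}
$$
where $u_m:=a$ and $u_k:=u$ for $k>m$. We use the same notation for sequences of length $n+1$.

*Inserting a score.* Let $x$ be a uniformly random ordering of $B$, and let $j$ be independent of $x$ and uniform on $\{0,\dots,n\}$. Insert $y$ after the first $j$ entries of $x$. The result $x'$ is a uniformly random ordering of $B'$. For $i=0,\dots,n$, put
$$
i':=\begin{cases}i&\text{if } j>i,\\ i+1&\text{if } j\le i,\end{cases}
\qquad\qquad G_i:=\prod_{l=i+1}^n\frac{t_l}{t_l+y}.
$$
The insertion multiplies the factor belonging to $x_l$, $l>j$, by $\frac{l+1}{l}\cdot\frac{t_l}{t_l+y}$. It also creates the factor $(j+1)y/(t_j+y)$. Since $G_j\,y/(t_j+y)=G_j-G_{j-1}$ for $j\ge1$, we obtain
$$
\frac{s_{i'}(x')}{s_i(x)}=\begin{cases}(n+1)(G_j-G_{j-1})&\text{if } j>i,\\ (n+1)\,G_i/(i+1)&\text{if } j\le i.\end{cases}
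$$
The average over $j$ is $(1-G_i)+G_i=1$. Thus
$$
\mathbb E\bigl(s_{i'}(x')\mid x\bigr)=s_i(x),\qquad i=0,\dots,n. \tag{9}
$$

*The starting time.* The gambler starts at time $m$ in both sequences, so the index $m$ needs separate treatment. Let $\mathcal G$ be the $\sigma$-algebra generated by $x_{m+1},\dots,x_n$. All $s_i(x)$ with $i\ge m$ are $\mathcal G$-measurable. If $j>m$, then $m'=m$. Given $\mathcal G$ and the event $j\le m$, the first $m+1$ entries of $x'$ are in uniformly random order. In that case $s_{m'}(x')=s_{m+1}(x')$ is determined, and the remaining factor of $s_m(x')$ has mean 1. Therefore
$$
\mathbb E\bigl(s_m(x')\mid\mathcal G\bigr)=\mathbb E\bigl(s_{m'}(x')\mid\mathcal G\bigr)=s_m(x). \tag{10}
$$

*The extra investment.* The indices $i'$ with $m\le i\le n-1$ are exactly the elements of $\{m,\dots,n\}$ other than $\max(j,m)$. By (9), the variable
$$
\xi:=s_{\max(j,m)}(x')=\sum_{i=m}^{n}s_i(x')-\sum_{i=m}^{n-1}s_{i'}(x')
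$$
has mean $(n-m+1)-(n-m)=1$.

*Comparing the minima.* Let $r$ be the smallest index attaining the minimum in (8); it is $\mathcal G$-measurable. Put $r^*:=m$ if $r=m$, and $r^*:=r'$ otherwise. Then $u_{r^*}=u_r$, and the final capital for $x'$ is at most
$$
\ell_{r^*}(x')\le u_r\,s_{r^*}(x')+b\sum_{i=r}^{n-1}s_{i'}(x')+b\,\xi .
$$
By (9) and (10), the sum of the first two terms on the right has conditional expectation $\ell_r(x)$ given $\mathcal G$. Taking expectations gives (7). ∎

## 3 Ville procedure

The *Ville procedure* rejects exchangeability as soon as $S_n\ge c$. We state its validity for the more general process $R_n$, which will be needed in Section 4. Let
$$
K_n:=\frac{\max(X_1,\dots,X_n)}{(X_1+\dots+X_n)/n}
$$
be the largest e-value that any element of $B_n$ would receive in the last position.

**Proposition 2.** *Let the observations be exchangeable and the e-values be given by (1). Let $N>m$ and $c>0$.*

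(i) *We have*
$$
\mathbb P\Bigl(\max_{m<n\le N}R_n\ge c\Bigr)\le\frac{\mathrm e\,I_N}{c}\;\mathbb E\max_{m<n\le N}E_n.
$$

(ii) *For every $K\ge1$,*
$$
\mathbb P\bigl(\exists n\in(m,N]: R_n\ge c\text{ and }K_{m+1},\dots,K_n\le K\bigr)\le \mathrm eK I_N/c .
$$

(iii) *Suppose $0\le\kappa\le E_n\le K$ almost surely for all $n>m$, and put*
$$
\eta:=1-\kappa/K,\qquad \gamma:=K\bigl(1+(\mathrm e-1)\sqrt\eta\bigr)\le \mathrm eK.
$$
*Then $\mathbb P(\max_{m<n\le N}R_n\ge c)\le\gamma I_N/c$.*

(iv) *Suppose, in addition to the assumption of (iii), that the $X_n$ are IID, integrable, and not almost surely constant. Then, for all $c\ge1$,*
$$
1-\sqrt{2\eta}\;\le\; c\;\mathbb P(\exists n>m:S_n\ge c)\;\le\;\gamma .
$$

For $R_n=S_n$ we have $I_N=1$, so (i)–(iii) also hold with $N=\infty$.

If $h$ takes values in $[1,\rho]$, we can use $\kappa=1/\rho$ and $K=\rho$. By (iv), Ville's inequality then becomes an asymptotic equality as $\rho\downarrow1$, uniformly in $c$, $m$, and the nondegenerate distribution of the scores.

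Part (ii) gives a test for an arbitrary score. Let $k$ be the smallest positive integer with $K_{m+1},\dots,K_n\le2^k$, and reject at time $n$ if $S_n\ge \mathrm e\,2^kk(k+1)/\alpha$. Summing (ii) over $k$ shows that the probability of ever rejecting is at most $\alpha$.

*Proof of Proposition 2.* Since $D_n>0$ implies $C_n=u$, we have $(C_{n-1}+b)E_n=C_n(1+D_n/u)$. By induction, for $n>m$,
$$
R_n\le C_n\prod_{i=m+1}^n\Bigl(1+\frac{D_i}u\Bigr)\le u\exp\Bigl(\frac1u\sum_{i=m+1}^nD_i\Bigr). \tag{11}
$$
Take $u:=c/\mathrm e$. Then $R_n\ge c$ implies $D_{m+1}+\dots+D_n\ge u$, and (i) follows from (5) and Markov's inequality. (This is the usual way of passing from a convex comparison to a tail bound; cf. [1].)

As $K_n$ is a function of $B_n$ and $E_n\le K_n$, (3) and (4) give $\mathbb E\sum_{n=m+1}^N D_n/K_n\le I_N$. On the event in (ii) this sum is at least $u/K$, which proves (ii).

For the remaining parts we compare two caps $u<v$, shown as superscripts. Induction on (2) gives $C^u_n/u\ge C^v_n/v$ and $D^u_n/u\ge D^v_n/v$. So all terms of
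$$
Y(u,v):=\sum_{n=m+1}^N\Bigl(\frac{D_n^u}u-\frac{D_n^v}v\Bigr)
$$
are nonnegative. With $p:=1+D^u_n/u$ and $q:=1+D^v_n/v$, the $n$th term satisfies
$$
\ln(p/q)\le p-q\le p\ln(p/q). \tag{12}
$$

(iii) Take $v:=c$ and $u:=c\,\mathrm e^{-\delta}$, where $\delta\in(0,1]$. By (6) and $KC_N^u/u\ge\kappa C_N^c/c$,
$$
\mathbb EY(u,c)\le I_N\,(K/u-\kappa/c).
$$
Let $\sigma$ be the first $n>m$ with $R_n\ge c$, and suppose $\sigma\le N$. With cap $c$ nothing is withdrawn before time $\sigma$, so $\prod_{m<n\le\sigma}(1+D_n^c/c)=R_\sigma/c$. By (11), the corresponding product for cap $u$ is at least $R_\sigma/u$. Hence (12) gives $Y(u,c)\ge\delta$. Using $\mathrm e^\delta\le1+\delta+(\mathrm e-2)\delta^2$, we get
$$
\mathbb P(\sigma\le N)\le\frac{KI_N}{c}\cdot\frac{\mathrm e^\delta-1+\eta}{\delta}\le\frac{KI_N}c\Bigl(1+(\mathrm e-2)\delta+\frac\eta\delta\Bigr).
$$
Set $\delta:=\sqrt\eta$, or let $\delta\downarrow0$ if $\eta=0$.

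(iv) Let $(a,b)=(1,0)$, $u:=c$, and $v:=c\,\mathrm e^\delta$, where $\delta>0$. The first inequality in (11) is now an equality. It follows by induction that, for either cap $w$,
$$
\prod_{n=m+1}^N(1+D_n^w/w)=\max\Bigl\{1,\;\max_{m<n\le N}S_n/w\Bigr\}.
$$
The ratio of the two products is therefore at most $\mathrm e^\delta$. Also $1+D_n^c/c\le K$, because $C^c_{n-1}\le c$. By (12), $Y(c,v)\le K\delta$, and $Y(c,v)=0$ unless $S_n$ reaches $c$. On the other hand, (6) gives
$$
\mathbb EY(c,v)\ge\kappa(1-\mathbb EC^c_N)/c-K/v.
$$
Here $\eta>0$, since the scores are not constant. Taking $\delta:=\sqrt{2\eta}$ and using $1-\mathrm e^{-\delta}\ge\delta-\delta^2/2$ and $C_N^c\le\min(c,S_N)$, we obtain
$$
c\;\mathbb P\Bigl(\max_{m<n\le N}S_n\ge c\Bigr)\ge1-\sqrt{2\eta}-\frac{\mathbb E\min(c,S_N)}{\sqrt{2\eta}}. \tag{13}
$$
Since $\mathbb E\ln X_1<\ln\mathbb EX_1$, the strong law of large numbers gives $S_N\to0$ almost surely. Letting $N\to\infty$ proves the lower bound. The upper bound is (iii). ∎

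For convex functions of the maximal log-capital, the factor $\mathrm e$ disappears.

**Corollary 3.** *For exchangeable observations, the e-values (1), and every increasing convex $\phi:[0,\infty)\to[0,\infty)$,*
$$
\mathbb E\,\phi\Bigl(\sup_{n\ge m}\ln S_n\Bigr)\le\Bigl(\mathbb E\sup_{n>m}E_n\Bigr)\int_0^\infty\phi(t)\,\mathrm e^{-t}\,dt .
$$

*Proof.* For $\phi(t)=(t-s)^+$ with $s\ge0$, combine (5) and (11) with $u=\mathrm e^s$ and let $N\to\infty$. For constant $\phi$, use $\mathbb EE_{m+1}=1$. Every $\phi$ in the statement is a nonnegative mixture of these functions. ∎

For example, let $E_n\le K$ and $\phi(t):=(\mathrm e^t-1-t)/t^2$, for which the integral is 1. Then $\phi(\max_{m\le i\le n}\ln S_i)/K$ has expectation at most 1 at any random time $n$. Apart from the factor $1/K$, this is the adjustment used for running maxima of genuine test martingales [3, 4]. The adjusted processes can be averaged over scores and starting times without losing validity.

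## 4 Shiryaev–Roberts procedure

The ordinary Shiryaev–Roberts procedure, applied to the conformal e-values, raises alarms at the times
$$
\sigma_k:=\min\Bigl\{n>\sigma_{k-1}\;\Big|\;\sum_{i=\sigma_{k-1}+1}^nE_i\cdots E_n\ge c\Bigr\},\qquad k=1,2,\dots,
$$
where $\sigma_0:=0$. The products here share their last factor, whereas in the reversed procedure of [13] they share their first. Let $A_N$ be the number of alarms raised by time $N$.

**Proposition 4.** *For exchangeable observations, the e-values (1), and all $N\ge1$,*
$$
\mathbb EA_N\le\frac{\mathrm eN}{c}\;\mathbb E\max_{n\le N}E_n .
$$
*Under the assumption of Proposition 2(iii) with $m=0$, we also have $\mathbb P(\sigma_1\le N)\le\gamma N/c$ and $\mathbb E\sigma_1\ge c/(2\gamma)$.*

*Proof.* Run the banking procedure with $m=a=0$, $b=1$, and $u=c/\mathrm e$, without ever restarting it. At time $\sigma_{k-1}$ the restarted Shiryaev–Roberts statistic is $0\le C_{\sigma_{k-1}}$. The induction giving (11) can therefore begin at that time. It shows that at least $u$ is withdrawn during each completed cycle $(\sigma_{k-1},\sigma_k]$. Thus $uA_N\le D_1+\dots+D_N$, and (5) gives the first bound.

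The second bound is Proposition 2(iii). It implies $\mathbb E\sigma_1\ge\int_0^\infty(1-\gamma t/c)^+dt=c/(2\gamma)$. ∎

The bound on $\mathbb P(\sigma_1\le N)$ is the fixed-horizon guarantee advocated in [10], at the scale $c/\gamma$.

## 5 Comparison with methods based on martingales

The usual proof of a maximal inequality dominates the process by a nonnegative supermartingale. Under exchangeability such a supermartingale generally has to depend on the unknown distribution [11]. For $S_n$, even that freedom does not help.

**Proposition 5.** *Let $m=0$ and $K>1$. Let the $X_n$ be IID on $\{1,K\}$, with both values having positive probability. Then $\sup_\tau\mathbb ES_\tau=\infty$, where $\tau$ ranges over the bounded stopping times of the filtration generated by $S$.*

*Proof.* Let $F_n$ be the event that $X_1,\dots,X_n$ are not all equal; equivalently, $S_i\ne1$ for some $i\le n$. Let $Q_n$ have density $S_n$ with respect to $\mathbb P$. The law of $(X_1,\dots,X_n)$ under $Q_n$ can be generated as follows. Draw $n$ IID scores, attach to each an independent exponential clock whose rate is the score, and list the scores in decreasing order of their clocks. In particular, $Q_n(F_n)\to1$.

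Consider the clocks exceeding $2\ln n/(1+K)$. The expected number of those with rate $K$ tends to 0. The number of those with rate 1 is binomial with mean tending to infinity. Hence $Q_n(F_i)\to0$ for each fixed $i$.

Choose $n_0<n_1<\cdots$ with $Q_{n_l}(F_{n_l}\setminus F_{n_{l-1}})\ge1/2$. Let $\tau$ be the first $n_l$ at which $F_{n_l}$ holds, truncated at $n_L$. Then $\mathbb ES_\tau\ge L/2$, and $L$ is arbitrary. ∎

Our results compare with other approaches as follows.

- Conformal martingales [14] satisfy Ville's inequality with constant 1 and allow adaptive bets. Their first-order efficiency is established in [2]. The process $S_n$ uses the scores directly and needs no ranks, betting function, or randomization. It is updated in constant time and memory.
- A union bound over time applies to every conformal e-pseudomartingale, but it requires thresholds $c_n$ with $\sum_n1/c_n\le\alpha$. For a fixed score with e-values at most $K$, Proposition 2 allows the constant threshold $\mathrm eK/\alpha$.
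- Ming et al. [8] prove Ville's inequality for demi-supermartingales. That result does not cover $S_n$, for which the inequality with constant 1 is false (Proposition 6).

## 6 Conclusion

With a fixed score and bounded e-values, conformal e-testing can be monitored continuously, and combined with the ordinary Shiryaev–Roberts procedure, at a constant cost.

The constant in Theorem 1 is optimal, but we have not determined the best constant in Ville's inequality itself. For e-values at most $K$ it lies between $K$ and $\mathrm eK$.

It would also be interesting to know whether a constant-factor inequality holds for unadjusted mixtures over scores, or for scores that vary deterministically with time.

## A Optimality of the constants and the role of the fixed score

The extremal case for Theorem 1 is that of rare large scores.

**Proposition 6.** *Fix $K>1$ and $m\ge0$. Let the $X_n$ be IID, equal to $K$ with probability $p$ and to 1 otherwise, so that $E_n\le K$.*

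(i) *For $(a,b)=(1,0)$ and every cap $u\ge1$, $\mathbb E\sum_{n>m}D_n\to K$ as $p\downarrow0$.*

(ii) *For every $c<K$, $\mathbb P(\exists n>m:S_n\ge c)\to1$ as $p\downarrow0$.*

(iii) *If $p=(2\ln2)/N$ and $c=K(N/2-K)$, then the Shiryaev–Roberts procedure satisfies $\mathbb P(\sigma_1\le N)\ge(1/8-o(1))KN/c$ as $N\to\infty$.*

*Proof.* Let $\nu_j$ be the time of the $j$th score equal to $K$. As $p\downarrow0$, we have, in probability, $\nu_j\to\infty$ and
$$
E_{\nu_j}=\frac{K\nu_j}{\nu_j+(K-1)j}\to K.
$$
All e-values before $\nu_1$ equal 1, which proves (ii).

For (iii), the unrestarted Shiryaev–Roberts statistic at time $\nu_1$ is $\nu_1E_{\nu_1}\ge K(\nu_1-K)$. Moreover, $\mathbb P(N/2<\nu_1\le N)\to1/4$ and $KN/c\to2$.

For (i), let $W(n,j)$ be the value of $W$ on the bag of size $n$ with exactly $j$ scores equal to $K$. Fix $j$ and let $n\to\infty$. In a random ordering of this bag, the positions of those scores, divided by $n$, converge in law to the order statistics $U_1<\dots<U_j$ of $j$ independent uniform variables. Put $U_{j+1}:=1$.

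The e-values at these positions tend to $K$. Between the $i$th position and the next one (or the end), the e-value at time $l$ is $l/(l+(K-1)i)\le1$. The product over this stretch tends to $(U_i/U_{i+1})^{(K-1)i}$. Hence $C_n$ converges in law, and $S_n$ converges in law to $\prod_{i\le j}KU_i^{K-1}$. Since $C_n\le\min(u,S_n)$, the limit $w_j:=\lim_nW(n,j)$ exists. We have $w_0=1$ and, using $\min(u,s)\le\sqrt{us}$,
$$
w_j\le\sqrt u\,\Bigl(\frac{2\sqrt K}{K+1}\Bigr)^j\to0\qquad(j\to\infty).
$$
By (4), $\mathbb E\sum_{n>m}D_n=\mathbb E\sum_{n>m}E_n\Delta_n$, and all terms are nonnegative. Keeping only the times $\nu_1,\dots,\nu_J$ gives
$$
\liminf_{p\downarrow0}\;\mathbb E\sum_{n>m}D_n\ge K\sum_{j=1}^J(w_{j-1}-w_j)=K(1-w_J).
$$
Let $J\to\infty$. The matching upper bound is (6). ∎

A general conformal e-predictor may let the score depend on the bag. In that class, bounded e-values do not suffice.

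**Proposition 7.** *For any $\rho>1$ and $\Gamma>0$, there exist a conformal e-predictor with all e-values in $[1/\rho,\rho]$, an IID sequence of observations, and $c>1$ such that $\mathbb P(\exists n:E_1\cdots E_n\ge c)>\Gamma/c$.*

*Proof.* Fix an integer $J>4\Gamma$, and let the observations $Z_n=(Z_n^1,\dots,Z_n^J)$ be IID uniform on $\{-1,1\}^J$. Let $M_n^l$ be the average of $Z_1^l,\dots,Z_n^l$. Choose $\epsilon\in(0,1)$ so small that $K:=(1+\epsilon)/(1-\epsilon)\le\rho$ and $\sqrt{2\eta}\le1/2$, where $\eta:=1-K^{-2}$. We will choose $\theta>0$, then $\beta>0$, and then a large integer $d$. Put $c:=\mathrm e^{\theta d}$.

For $l=1,\dots,J$, *epoch $l$* consists of the times $ld<n\le(l+1)d$. In epoch $l$ set
$$
E_n:=\frac{1+\epsilon Z_n^l}{1+\epsilon M_n^l}\qquad\text{if } M_n^k>-\beta\text{ for all }k>l. \tag{14}
$$
In all other cases set $E_n:=1$. The condition in (14) depends only on the bag of observations, so this defines a conformal e-predictor.

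Let $S_n^l$ be the product of the fractions in (14) over the times in $(ld,n]$, ignoring the condition. It is a fixed-score product with $m=ld$. Let $F_l$ be the event that $S^l$ reaches $c$ during epoch $l$. Let $H_l$ be the event that $M_i^l\le-\beta$ for all $d\le i\le ld$.

We first bound $\mathbb P(F_l)$ from below. As $\mathbb E\ln(1+\epsilon Z_1^l)<0$, Hoeffding's inequality gives a $\theta>0$ such that, for all $l$ and all large $d$,
$$
\mathbb P\bigl(S^l_{(l+1)d}>\mathrm e^{-2\theta d}\bigr)\le\mathrm e^{-2\theta d}.
$$
Thus $\mathbb E\min(c,S^l_{(l+1)d})\to0$, and (13) yields $\mathbb P(F_l)\ge(1/2-o(1))/c$.

Next we show that $\mathbb P(F_l\setminus H_l)=o(1/c)$. The inequality $S_n^l\ge c$ requires $n-ld\ge\theta d/\ln K$. Fix such an $n$ in epoch $l$, and let $Q$ have density $S_n^l$ with respect to $\mathbb P$. We drop the superscript $l$ from $M$ and $Z$.

Under $Q$, the variable $M_n$ keeps its original law. For $i>d$, the backward increment $M_{i-1}-M_i=(M_i-Z_i)/(i-1)$ is at most $2/d$ in absolute value. Its conditional mean given $M_i,\dots,M_n$ is 0 for $i\le ld$, and
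$$
-\frac{\epsilon(1-M_i^2)}{(i-1)(1+\epsilon M_i)}\qquad\text{for } ld<i\le n.
$$
Let $-\Lambda_i$ be the sum of these means over the indices in $(i,n]$. By the Hoeffding–Azuma inequality,
$$
|M_i+\Lambda_i|\le2\beta\qquad\text{for all } d\le i\le n
$$
outside an event whose $Q$-probability is exponentially small in $d$, uniformly in $n$.

Choose $\beta\le1/10$ with $3\beta\le\epsilon\theta/(2(J+1)\ln K)$. Outside the exceptional event we must have $\Lambda_{ld}\ge3\beta$. Otherwise $|M_i|\le5\beta\le1/2$ for all $ld\le i\le n$, so each term of $\Lambda_{ld}$ is at least $\epsilon/(2(J+1)d)$, which gives $\Lambda_{ld}\ge3\beta$ after all. Hence $H_l$ holds outside the exceptional event. Now sum
$$
\mathbb P(S_n^l\ge c,\ H_l\text{ fails})\le Q(H_l\text{ fails})/c
$$
over the at most $d$ values of $n$. This gives $\mathbb P(F_l\setminus H_l)=o(1/c)$.

Finally, intersect $F_l\cap H_l$ with the event that $M_i^k>-\beta$ for all $k>l$ and all $i\ge d$. That event is independent of $F_l\cap H_l$ and has probability $1-o(1)$. On the intersection, all e-values before epoch $l$ equal 1 and (14) applies throughout epoch $l$, so $E_1\cdots E_n$ reaches $c$. The $J$ intersections are disjoint, because $H_k$ implies $M_d^k\le-\beta$. For large $d$ their total probability is at least $J/(4c)>\Gamma/c$. ∎
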